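# Stochastic Spanning Has No Asymptotically Exact Test with Root-T Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests of stochastic spanning are usually justified by pointwise asymptotic exactness. We show that, over the class of bounded i.i.d. returns, no test combines this property with root-$T$ power. For second order and for Markowitz dominance with four long-only assets, we construct a segment of return distributions on which spanning holds exactly on a Cantor set. At almost every point of that set, under its natural measure, every test either has a rejection probability that fails to converge or has trivial power along the segment at distance $O(T^{-1/2})$. At almost every point, the spanning statistic has no limit law, and subsampling with any given deterministic block sizes over-rejects at some arbitrarily small levels. For Markowitz dominance, three assets with a bounded joint density suffice. Exactness survives on average: a randomized test with root-$T$ power has the correct size on logarithmic average over sample sizes, at every null in the class. Finally, deciding spanning in a sample is coNP-complete for second order dominance and $\Pi_2^p$-complete for Markowitz dominance.

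## 1 Introduction

Whether a new security improves investment opportunities depends on the preferences of those who may hold it. For mean-variance investors, the question is answered by the spanning test of Huberman and Kandel (1987). Stochastic spanning asks it for a non-parametric class of preferences. A set of portfolios spans a larger one if each portfolio of the larger set is dominated by some portfolio of the smaller.

Arvanitis, Hallam, Post and Topaloglou (2019) develop this idea for second order stochastic dominance (SSD), which represents all risk averters. Arvanitis, Scaillet and Topaloglou (2018), henceforth AST, treat the Markowitz stochastic dominance (MSD) of Levy and Levy (2002), whose investors avoid risk in losses and seek it in gains. Both papers express spanning through nested optimizations, scale the sample version by $\sqrt T$, and obtain critical values by subsampling. The aim is a test whose rejection probability converges at each null, to the nominal level unless the statistic degenerates, and which can be computed by linear or mixed integer programming.

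We ask whether any procedure can meet these two requirements.

Our first contribution is a negative answer to the statistical question. There are fixed null distributions at which convergence of the rejection probability, to any limit, is incompatible with power against certain root-$T$ alternatives. A simple conservative test detects those alternatives, so the obstacle is the demand for convergence. The result covers all tests, including randomized ones. It also implies that the subsampling tests are not pointwise valid.

Known positive results for optimization statistics assume directional differentiability (Fang and Santos (2019), Chen and Fang (2019)), or structural conditions such as convexity, a polynomial minorant or a continuous contact set (see Meitz and Shapiro (2025) and Loh (2026)). The closest negative results concern uniformity. Hirano and Porter (2012) and Andrews (2012) impose unbiasedness or similarity throughout a limit experiment. Andrews and Guggenberger (2010) show that subsampling can fail along drifting sequences. Loh (2026) shows that pointwise exactness can conflict with uniform validity. Our result imposes no uniformity.

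The argument joins two classical ideas. One is that pointwise convergence forces local regularity at Lebesgue almost every parameter (Bahadur (1964)). The other is the analyticity of power functions, as used by Hirano and Porter (2012). Analyticity lets us replace Lebesgue measure by a singular measure that lives on the null hypothesis.

Our second contribution shows what remains possible. A recursion over all block sizes gives a test with root-$T$ power whose size is exact on logarithmic average. It needs no limit law.

Our third contribution concerns computation. SSD efficiency of a given portfolio can be decided by linear programming (Post (2003), Kuosmanen (2004)), although the efficient set need not be convex (Dybvig and Ross (1982)). We prove that SSD spanning is coNP-complete and MSD spanning is $\Pi_2^p$-complete. Thus polynomially many mixed integer programs cannot decide MSD spanning, unless the polynomial hierarchy collapses.

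Section 2 gives general results on tests. Section 3 applies them to spanning, Section 4 treats computation, and Section 5 concludes. The proofs are in the Appendix. References to numbered statements of AST are to their 2018 preprint.

## 2 Probabilistic Results

A test is a measurable function of $(Y_1,\dots,Y_T)$ with values in $[0,1]$, read as the probability of rejection.

**Assumption 1.** The observations are i.i.d. with law $F_\theta=(1-\theta)F_0+\theta F_1$, where $\theta\in[0,1]$. The probability measure $\Pi$ has support $E\subset[1/4,3/4]$, and there are $A,\nu>0$ such that
$$A^{-1}r^\nu\le\Pi([\theta-r,\theta+r])\le Ar^\nu\qquad(\theta\in E,\ 0<r\le2).$$

The set $E$ will be the null hypothesis. Write $\beta_T(\theta)$ for the rejection probability of a test under $F_\theta$.

**Theorem 1.** *Suppose that Assumption 1 holds.*

1. *Take any sequence of tests. For $\Pi$-almost every $\theta$ at which $\beta_T(\theta)$ converges,*
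$$\sup_{|h|\le M}\big|\beta_T(\theta+h/\sqrt T)-\beta_T(\theta)\big|\to0\quad\text{for every }M.\tag{1}$$
2. *For all $M,\varepsilon>0$ there are $c>0$ and $T_0$ with the following property. If $T\ge T_0$, $\alpha\in[0,1]$, and a test satisfies $\sup_{|h|\le M}|\beta_T(\theta+h/\sqrt T)-\alpha|\ge\varepsilon$ at every $\theta\in E$, then $\int|\beta_T-\alpha|\,d\Pi\ge c$.*

We next consider statistics $S_T=S_T(Y_1,\dots,Y_T)$ that are bounded in probability on $E$ and become large nearby.

**Assumption 2.** As $k\to\infty$, $\sup_T\sup_{\theta\in E}\mathbb P_\theta(S_T>k)\to0$. For each $k$ there is an $M$ such that, for all large $T$, every $\theta\in E$ lies within $M/\sqrt T$ of some $\theta'$ with $\mathbb P_{\theta'}(S_T>k)\ge3/4$.

Let $S_{b,j}=S_b(Y_j,\dots,Y_{j+b-1})$ for $1\le j\le T-b+1$. The subsampling test of level $\alpha$ rejects when $S_T$ exceeds the empirical $1-\alpha$ quantile of the $S_{b_T,j}$ (Politis, Romano and Wolf (1999)).

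**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

1. *For $\Pi$-almost every $\theta$, $S_T$ does not converge in distribution under $F_\theta$.*
2. *Fix deterministic $b_T\to\infty$ with $b_T/T\to0$. For $\Pi$-almost every $\theta$, there are arbitrarily small levels $\alpha$ at which the subsampling test has $\limsup_T\beta_T(\theta)>\alpha$.*

Theorem 1 bounds the absolute size error from below. It leaves room for errors of opposite signs to cancel across sample sizes. The next procedure arranges this, by running the quantile tracking recursion of Gibbs and Candès (2021) and Angelopoulos, Barber and Bates (2024) over block sizes. Let $\Phi$ be the standard normal cdf and fix $\alpha\in(0,1)$.

**Algorithm.**

1. For $2\le b<T$, let $\hat\Psi_b(c)$ be the average over $j$ of $\Phi(S_{b,j}-c)$.
2. Starting from $\hat c_2=0$, compute
$$\hat c_{b+1}=\hat c_b+\gamma_b\big(\hat\Psi_b(\hat c_b)-\alpha\big),\qquad\gamma_b=\frac1{b\sqrt{\log b}}.$$
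3. Reject with probability $\Phi(S_T-\hat c_T)$.

**Theorem 3.** *Suppose that the observations are i.i.d. and the laws of $S_T$ are tight. Then $\hat c_T-c_T\to0$ in probability for a bounded deterministic sequence $c_T$, and the rejection probabilities $\beta_T$ of the Algorithm satisfy*
$$\frac1{\log N}\sum_{T=2}^N\frac{\beta_T}{T}=\alpha+O\big((\log N)^{-1/2}\big).\tag{2}$$
*If $S_T$ converges in distribution, then $\beta_T\to\alpha$.*

## 3 Spanning Tests for SSD and MSD

### 3.1 Dominance and Stochastic Spanning

The vector $Y$ of returns on $n\ge2$ base assets has law $F$ on $[-1,1]^n$. The observations are i.i.d., with empirical law $\hat F_T$. Let $\mathbb S$ be the simplex of long-only portfolios, and let $\mathbb K\subseteq\mathbb L\subseteq\mathbb S$ be non-empty and compact. For SSD, put
$$\Delta(z,\lambda,\kappa,F)=\mathbb E(z-\kappa'Y)_+-\mathbb E(z-\lambda'Y)_+,\qquad z\in\mathbb R.$$
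For MSD, use the same expression when $z\le0$, and $\mathbb E(\lambda'Y-z)_+-\mathbb E(\kappa'Y-z)_+$ when $z>0$.

**Definition 1.** Portfolio $\kappa$ dominates $\lambda$ if $\Delta(z,\lambda,\kappa,F)\le0$ for all $z$. The set $\mathbb K$ spans $\mathbb L$ if every $\lambda\in\mathbb L$ is dominated by some $\kappa\in\mathbb K$.

Spanning is the null hypothesis. Define
$$\zeta(F)=\sup_{\lambda\in\mathbb L}\inf_{\kappa\in\mathbb K}\sup_z\Delta,\qquad\xi(F)=\sup_{\lambda\in\mathbb L}\sup_z\inf_{\kappa\in\mathbb K}\Delta.$$

**Proposition 1.** *For either order, $0\le\xi\le\zeta$, and $\mathbb K$ spans $\mathbb L$ iff $\zeta(F)=0$. There is an absolute constant $C_0$ such that*
$$\mathbb E\big|\zeta(\hat F_T)-\zeta(F)\big|\le C_0\sqrt{(\log n)/T},\tag{3}$$
*and the same bound holds for $\xi$.*

Consider the test that rejects when $\zeta(\hat F_T)>C_0\alpha^{-1}\sqrt{(\log n)/T}$. By Markov's inequality it has level $\alpha$ in every finite sample. Its power is at least $1-\alpha$ when $\zeta(F)$ exceeds twice that threshold. So alternatives with large $\sqrt T\zeta(F)$ are detectable.

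AST use $\xi$, and their Proposition 1 states that $\xi(F)=0$ characterizes MSD spanning. The condition is only necessary. Take $Y_1=0$, $Y_2=\pm1$ and $Y_3\in\{1/2,-1/4\}$, with equally likely values, and let $\mathbb L=\mathbb S$ and $\mathbb K=\{\lambda_3=0\}$. The first asset is optimal at each $z\le0$ and the second at each $z>0$, so $\xi(F)=0$. But for $cY_2$ to dominate $Y_3$, we need $c\le1/4$ at $z=0$ and $c\ge1/2$ as $z\downarrow0$. The results below cover both functionals.

### 3.2 A Cantor Set of Null Distributions

**Theorem 4.** *Let $\mathbb L=\mathbb S$, $\mathbb K=\{\lambda\in\mathbb S:\lambda_n=0\}$ and $J=[1/2,15/28]$. There is a measure $\Pi$ as in Assumption 1, with support $E\subset J$, such that*
$$\max_{\theta'\in J,\ |\theta'-\theta|\le r}\operatorname{dist}(\theta',E)\ge r/24\qquad(\theta\in E,\ 0<r\le1/28).\tag{4}$$
*In each of the following settings there are laws $F_0,F_1$ on $[-1,1]^n$ and a constant $c_0>0$ such that*
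$$\zeta(F_\theta)=0\ \text{ for }\theta\in E,\qquad\zeta(F_\theta)\ge c_0\operatorname{dist}(\theta,E)\ \text{ for }\theta\in J.\tag{5}$$

*(a) The order is SSD or MSD, and $n=4$. The covariance matrices are non-singular, and (5) also holds for $\xi$.*

*(b) The order is MSD, $n=3$, and every $F_\theta$ has a bounded Lebesgue density.*

Setting (b) is a hypothesis of two-fund separation. In setting (a), for each $\theta\in J\setminus E$, an investor with utility $-(z-x)_+$ strictly gains from the new asset. The example therefore also applies if spanning is defined by the absence of such gains. Shifting its returns into $[0,1]$ gives the same null set for prospect dominance, which coincides with SSD on gains.

### 3.3 Limit Theory for Spanning Tests

The following is the main result.

**Theorem 5.** *Consider either setting of Theorem 4.*

1. *For every $\theta\in E$ and every $M$, there are $\theta_T=\theta+O(T^{-1/2})$ with $\sqrt T\zeta(F_{\theta_T})\ge M$ for all large $T$. Yet for every sequence of tests and $\Pi$-almost every $\theta$, either $\beta_T(\theta)$ fails to converge or (1) holds.*
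2. *For $0\le\alpha<\beta\le1$ and $M>0$, there are $c>0$ and $T_0$ with the following property. If $T\ge T_0$ and a test rejects with probability at least $\beta$ whenever $\sqrt T\zeta(F_\theta)\ge M$, then $\int|\beta_T-\alpha|\,d\Pi\ge c$.*
3. *Both conclusions of Theorem 2 hold for $S_T=\sqrt T\zeta(\hat F_T)$. In setting (a) they also hold for $S_T=\sqrt T\xi(\hat F_T)$.*

By part 2, a test with root-$T$ power cannot be exact on $E$ even along a subsequence of sample sizes. Setting (a) satisfies the assumptions of AST. Part 3 therefore shows that their Proposition 2 and the null statements of their Theorem 2 need further assumptions. Replacing $\xi$ by $\zeta$ does not repair them.

Averaged exactness, on the other hand, is always available.

**Corollary 1.** *Take either order, any $\mathbb K\subseteq\mathbb L$ as in Section 3.1, and i.i.d. returns in $[-1,1]^n$. The Algorithm with $S_T=\sqrt T\zeta(\hat F_T)$ satisfies (2) at every null and is consistent against every fixed alternative. For each $\varepsilon>0$ there is an $M$ such that its power has lower limit at least $1-\varepsilon$ against every sequence of alternatives that is contiguous to a null and has $\sqrt T\zeta\ge M$.*

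The convergence in (2) is slow, so the corollary is best read as an existence result.

## 4 The Limits of Numerical Implementation

The *sample spanning problem* takes a rational $T\times n$ matrix of returns in $[-1,1]$ and a face $\mathbb K$ of $\mathbb S$. It asks whether $\mathbb K$ spans $\mathbb S$ when the rows are equally likely. Recall that $\Pi_2^p$ is the second universal level of the polynomial hierarchy.

**Theorem 6.** *The sample spanning problem is coNP-complete for SSD, even when $\mathbb K$ omits a single asset. It is $\Pi_2^p$-complete for MSD. Both hardness results hold on instances in which either $\zeta=0$ or $\zeta\ge(nT)^{-C}$, for an absolute constant $C$.*

A mixed integer linear program can be solved in polynomial time with an NP oracle. Hence no polynomial-time algorithm that calls a solver for such programs decides MSD spanning, unless $\Pi_2^p=\mathrm P^{\mathrm{NP}}$.

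The gap in Theorem 6 extends this to statistical tests. By (3), $O(\varepsilon^{-2}\log n)$ observations distinguish $\zeta=0$ from $\zeta\ge\varepsilon$ with both error probabilities at most $1/3$. Suppose that a polynomial-time test did so with a number of observations polynomial in $n$ and $1/\varepsilon$. We could apply it to rows drawn at random from a hard instance. For SSD this would give $\mathrm{NP}\subseteq\mathrm{BPP}$. For MSD, even if the test may call a solver, it would give $\Pi_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$.

## 5 Conclusions

Bounded returns, independent observations and convex portfolio sets do not make asymptotically exact spanning tests with root-$T$ power possible. One must restrict the return distribution further, give up root-$T$ power, or accept a weaker guarantee on size. Conservative validity and averaged exactness are two such guarantees.

The null distributions above are specially constructed, and we do not claim that they are typical. The SSD example has no joint density, so our results leave SSD spanning under a density assumption open. For MSD, a bounded density does not help.

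## 6 Appendix

We use two pieces of notation. Under Assumption 1, $\mathcal A_Tg(\theta)$ is the $\Pi$-average of $g$ over $[\theta-T^{-1/2},\theta+T^{-1/2}]$. Fubini's theorem gives
$$\int\mathcal A_Tg\,d\Pi\le A^2\int g\,d\Pi\qquad(g\ge0).\tag{6}$$

For bounded random variables $X,X'$ with equal means, put
$$\pi_X(z)=\mathbb E|X-z|,\qquad D(X,X')=\sup_z\big(\pi_X(z)-\pi_{X'}(z)\big)\ge0.$$
Both $\mathbb E(X-z)_+-\mathbb E(X'-z)_+$ and $\mathbb E(z-X)_+-\mathbb E(z-X')_+$ equal $(\pi_X-\pi_{X'})(z)/2$. The function $D$ satisfies the triangle inequality.

### Proofs of Main Results

**Proof of Theorem 1.** Put $\ell=\limsup_T\beta_T$ and $g_N=\sup_{T\ge N}|\beta_T-\ell|$. By the differentiation theorem for Radon measures (Mattila (1995), Chapter 2), $\Pi$-almost every $\theta$ satisfies $\mathcal A_T|\ell-\ell(\theta)|(\theta)\to0$ and $\mathcal A_Tg_N(\theta)\to g_N(\theta)$ for all $N$. At such a point,
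$$\limsup_T\mathcal A_T|\beta_T-\ell(\theta)|(\theta)\le\inf_Ng_N(\theta).$$
The right side is zero if $\beta_T(\theta)$ converges. Lemma 1 with $\alpha=\ell(\theta)$ then gives (1). For part 2, integrate the conclusion of Lemma 1 and use (6). ∎

**Proof of Theorem 2.** Write $R_T(\theta,y)=\mathbb P_\theta(S_T>y)$. Fix $\alpha_0\in(0,1/4]$ and choose $k$ such that $R_T(\theta,k)\le\alpha_0$ for all $T$ and $\theta\in E$. The test $\min\{1,(S_T-k)_+\}$ has rejection probability
$$m_T(\theta)=\int_k^{k+1}R_T(\theta,y)\,dy.$$
By Assumption 2 there is an $M$ such that, for large $T$ and every $\theta\in E$,
$$m_T(\theta)\le1/4,\qquad\sup_{|h|\le M}m_T(\theta+h/\sqrt T)\ge3/4.\tag{7}$$
By Theorem 1, $m_T(\theta)$ fails to converge for $\Pi$-almost every $\theta$. This proves part 1.

For part 2, write $b=b_T$. Let $G$ be the set of $\theta\in E$ at which the subsampling test has $\limsup_T\beta_T(\theta)\le\alpha$ for every rational level $\alpha\in(0,\alpha_0)$. This set is Borel. It suffices to prove $\Pi(G)=0$ and then let $\alpha_0$ decrease to zero along a sequence.

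Fix $\theta\in G$ and $y\ge k$. We claim that
$$\limsup_T\big(R_T(\theta,y)-R_b(\theta,y)\big)\le0.\tag{8}$$
Otherwise, along a subsequence, $R_b(\theta,y)\to r_1$ and $R_T(\theta,y)\to r_2$ with $r_1<r_2\le\alpha_0$. Choose a rational $\alpha\in(r_1,r_2)$. By Lemma 2, the fraction of subsample statistics above $y$ tends to $r_1$ in probability. The critical value is then at most $y$ with probability tending to one. The rejection probability thus has upper limit at least $r_2>\alpha$, a contradiction. From (8) and dominated convergence,
$$\int_G(m_T-m_b)_+\,d\Pi\to0.\tag{9}$$

By (7), Lemma 1 applies to $m_T$ with $\varepsilon=1/4$ and $\alpha=m_b(\theta)$. Its derivative bound shows that $m_b$ varies by $O(\sqrt{b/T})$ over the part of $E$ in each averaging window. So there is $c>0$ such that $\mathcal A_T|m_T-m_b|\ge c$ on $E$ for all large $T$. Integrating over $G$ and using (6),
$$c\,\Pi(G)\le A^2\int_G|m_T-m_b|\,d\Pi+\int_G\mathcal A_T1_{G^c}\,d\Pi.$$
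The last term tends to zero by the differentiation theorem. Put $u_T=\int_Gm_T\,d\Pi\in[0,1]$. With (9) we obtain
$$u_{b_T}\ge u_T+cA^{-2}\Pi(G)-o(1).$$
Since $b_T\to\infty$, taking upper limits gives $\Pi(G)=0$. ∎

**Proof of Theorem 3.** Put $\Psi_b(c)=\mathbb E\Phi(S_b-c)$. Define $c_b$ by the recursion of the Algorithm, with $\Psi_b$ in place of $\hat\Psi_b$. By tightness there is $k>0$ such that $\Psi_b(k)<\alpha<\Psi_b(-k)$ for all $b$. Outside $[-k,k]$ the recursion moves toward that interval, and its steps are at most one. Hence $|c_b|\le k+1$.

The map $c\mapsto c+\gamma_b\hat\Psi_b(c)$ has derivative in $[0,1]$, so
$$|\hat c_{b+1}-c_{b+1}|\le|\hat c_b-c_b|+\gamma_b|\hat\Psi_b(c_b)-\Psi_b(c_b)|.$$
Lemma 2 gives $\mathbb E|\hat c_T-c_T|\le\sum_{b<T}\gamma_b\sqrt{b/T}=O((\log T)^{-1/2})$. Therefore $\beta_T=\Psi_T(c_T)+O((\log T)^{-1/2})$. Since $c_T$ is bounded, summation by parts gives
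$$\sum_{T=2}^N\frac{\Psi_T(c_T)-\alpha}{T}=\sum_{T=2}^N\sqrt{\log T}\,(c_{T+1}-c_T)=O(\sqrt{\log N}).$$
This proves (2).

If $S_T$ converges in distribution, then $\Psi_b$ converges uniformly to a continuous, strictly decreasing function $\Psi$. Let $\Psi(c^*)=\alpha$. Outside any fixed neighborhood of $c^*$, the recursion eventually moves toward $c^*$ by at least a fixed multiple of $\gamma_b$. Since $\gamma_b\to0$ and $\sum\gamma_b=\infty$, we get $c_b\to c^*$ and $\beta_T\to\alpha$. ∎

**Proof of Proposition 1.** We have $\Delta=0$ for $z\le-1$, and $\sup\inf\le\inf\sup$. Hence $0\le\xi\le\zeta$. The function $\sup_z\Delta$ is Lipschitz in $\kappa$, so its infimum is attained. This gives the characterization.

For either functional, the estimation error is at most twice the supremum of $|\int f\,d(\hat F_T-F)|$ over the functions $f(y)=(\pm(\lambda'y-z))_+$, with $\lambda\in\mathbb S$ and $|z|\le1$. Apply symmetrization and the contraction inequality (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12). With independent fair signs $\sigma_t$, the expected supremum is at most an absolute constant times
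$$\frac1T\,\mathbb E\Big\|\sum_t\sigma_tY_t\Big\|_\infty+\frac1T\,\mathbb E\Big|\sum_t\sigma_t\Big|\le\frac{\sqrt{2\log(2n)}+1}{\sqrt T}.\qquad∎$$

**Proof of Theorem 4.** We start from the classical device of a function whose critical values form a Cantor set (see Bates and Norton (1996)). Let $\mathcal C$ be the middle-thirds Cantor set. On $[0,1]$, define
$$d(u)=\operatorname{dist}(u,\mathcal C),\qquad s(u)=\int_0^ud,\qquad p(u)=d(u)^2/2.$$
The function $s$ is strictly increasing, and $|p'|=d$ almost everywhere. Integrating over the half-gap that contains $u$ gives
$$p(u)=\operatorname{dist}(s(u),s(\mathcal C)).\tag{10}$$
For $z_0\in\mathcal C$ we have $d(u)\le|u-z_0|$, and therefore
$$|s(u)-s(z_0)|\le(u-z_0)^2/2,\qquad p(u)\le(u-z_0)^2/2.\tag{11}$$

The map $s$ sends a gap of length $3^{-k}$ to a gap of length $9^{-k}/4$. Summing over gaps, it sends a construction interval of length $3^{-k}$ to an interval of length $9^{-k}/28$. Thus $E=1/2+s(\mathcal C)$ is obtained from $J$ by repeatedly removing the middle seven ninths.

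Let $\Pi$ give mass $2^{-k}$ to each interval of generation $k$. It satisfies Assumption 1 with $\nu=\log2/\log9$. For (4), take a construction interval containing $\theta$ with length in $[r/9,r]$. Its midpoint has distance at least $7r/162\ge r/24$ from $E$.

Below, $a=\theta-1/2$.

*Setting (a): the returns.* For $\lambda\in\mathbb S$, write $x=2\lambda_1$, $q=\lambda_2-\lambda_3$ and $w=\lambda_4$. Let $\delta=1/32$. Take $I$ Bernoulli with parameter $\theta$, $U$ uniform on $[0,1]$, and $U'$ uniform on $[-1,1]$. Independently of these, choose one of three equally likely regimes, and put
$$X_\lambda=\begin{cases}-2-x/2-w/8-\delta q(I-1/2)&\text{in regime 1},\\ x+(1-w/2)U'&\text{in regime 2},\\ U+\delta\big(q\,d(U)+w\,p'(U)\big)&\text{in regime 3}.\end{cases}$$
This is affine in $\lambda$. It lies in $[-3,-1)$ in regime 1 and in $[-1,3]$ otherwise. Hence $X_\lambda/6-1/2=\lambda'Y$ for a vector $Y\in[-1,0]^4$ whose law $F_\theta$ is affine in $\theta$. For such returns, SSD and MSD have the same functionals.

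The covariance matrix is non-singular. To see this, suppose that $c'Y$ is constant. Letting $U$ approach $0$ and $1$ in regime 3 gives $\sum c_i=0$ and shows that the constant is zero. Since $p'=d$ and $p'=-d$ on the two halves of a gap, we get $c_2=c_3$ and $c_4=0$. Regime 2 then gives $c_1=0$, so $c=0$.

Put $P_\lambda(z)=\mathbb E(z-X_\lambda)_+$. Let $Q_\lambda(z)$ be the same expectation conditional on regime 3, and let $H_r(y)=\mathbb E(y-rU')_+$. For $z\ge-1$,
$$3P_\lambda(z)=z+2+\frac x2+\frac w8+\delta qa+H_{1-w/2}(z-x)+Q_\lambda(z).\tag{12}$$
Integrating $z-X_\lambda$ over the event $\{U\le t\}$ gives
$$Q_\lambda(z)\ge zt-t^2/2-\delta\big(q\,s(t)+w\,p(t)\big)\qquad(0\le t\le1).\tag{13}$$
For $|y|\le r$ we have $H_r(y)=(y+r)^2/(4r)$. For $r\le1$, the difference $H_r-H_1$ is even and non-decreasing on $[0,\infty)$. It follows that
$$\frac w8+H_{1-w/2}(y)-H_1(y)\ge\frac w8\min\{y^2,1/4\}.\tag{14}$$

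*Setting (a): spanning on $E$.* Let $a=s(z_0)$ with $z_0\in\mathcal C$. Given $\lambda$, put $e=1$ if $x\ge z_0$, and $e=-1$ otherwise. Move the weight $w$ to the second asset if $e=1$, and to the third if $e=-1$. The resulting $\kappa\in\mathbb K$ has coordinates $(x,q+ew,0)$.

In regime 1 we have $X_\kappa\ge X_\lambda$, so $P_\kappa(z)\le P_\lambda(z)$ for $z<-1$.

Now let $z\ge-1$. The map $u\mapsto u+\delta(q+ew)d(u)$ is an increasing bijection of $[0,1]$. It has slope at least $1/2$ and fixes $z_0$. Let $t=t(z)$ be its inverse, extended by $0$ for $z<0$ and by $1$ for $z>1$. Then $t(\cdot)$ is non-decreasing and $2$-Lipschitz, and $t(z_0)=z_0$. At this $t$, (13) is an equality for $\kappa$. Combining (12)–(14),
$$3(P_\lambda-P_\kappa)(z)\ge w\Big[\tfrac18\min\{(z-x)^2,\tfrac14\}+\delta\big(e(s(t)-a)-p(t)\big)\Big].$$

If $e(t-z_0)\ge0$, the second term in the bracket is non-negative by (10). Otherwise $z_0$ lies between $z$ and $x$, so $|z-x|\ge|t-z_0|/2$. The first term is then at least $\delta(t-z_0)^2$, and by (11) the second is at least $-\delta(t-z_0)^2$. In both cases the bracket is non-negative. Hence $\kappa$ dominates $\lambda$.

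*Setting (a): the lower bound.* Let $\theta\in J$ and $z=s^{-1}(a)\in[0,1]$. Use $H_1(y)\ge y/2+1/4$, and (13) with $t=z$. By (12), every $\kappa\in\mathbb K$ satisfies
$$3P_\kappa(z)\ge\mu:=\frac{3z}2+\frac94+\frac{z^2}2.$$

Take $\lambda=(z/2,(1-z)/4,(1-z)/4,1/2)$, so that $x=z$, $q=0$ and $w=1/2$. For this portfolio, the excess in (13) at $t=z$ is the integral of $|z-X_\lambda|$ over the event that $z$ lies between $U$ and $X_\lambda$. On that event,
$$|X_\lambda-U|\le\tfrac\delta2d(U)\le\tfrac\delta2\big(d(z)+|X_\lambda-U|\big).$$
So both $|U-z|$ and $|X_\lambda-z|$ are at most $\delta d(z)$. The excess is therefore at most $2\delta^2d(z)^2=\delta p(z)/8$. Since $H_{3/4}(0)=3/16$, equation (12) gives
$$3P_\lambda(z)\le\mu-\tfrac12\delta p(z)+\tfrac18\delta p(z).$$
Thus $P_\kappa(z)-P_\lambda(z)\ge p(z)/256$ for all $\kappa\in\mathbb K$. After rescaling, (10) yields
$$\zeta(F_\theta)\ge\xi(F_\theta)\ge\operatorname{dist}(\theta,E)/1536.$$

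*Setting (b): a building block.* Let $U$ now be uniform on $[-5,5]$, let $B$ be uniform on $[0,3/2]$, and let $\sigma$ be a fair sign, all independent. For $t\in[0,1]$, let $V_t$ equal $U+tB$ or $20\sigma+U-tB$, according to an independent fair coin. Then $V_t=(1-t)V_0+tV_1$ has mean zero, and $(V_0,V_1)$ has a bounded density. Since $\mathbb EB=\mathbb EB^2=3/4$,
$$\pi_{V_t}(z)=\frac{45}4+\frac{z^2+3(z-t)^2}{80}\qquad(|z|\le3).$$

Let $g$ be supported in $(-3,3)$, with a Lipschitz derivative and $|g''|\le1/2$. Let $W_g$ have density $(2+3g'')/160$ on $[-3,3]$. Spread its remaining mass $37/40$ uniformly over $\{u:R-1\le|u|\le R+1\}$, where $R=891/74\in(12,13)$. Then $W_g$ has mean zero, and
$$\pi_{W_g}(z)=\frac{45}4+\frac{z^2+3g(z)}{80}\qquad(|z|\le3).$$

For $|z|\ge3$ we have $\pi_{V_t}\ge\pi_{W_g}$, by the following three cases.

- On $3\le|z|\le R-1$, the difference is convex on each side. At $\pm3$ it is non-negative and increasing outward.
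- On $R-1\le|z|\le R+1$, we have $\pi_{V_t}\ge10+(|z|-3/4)/2>15>R+1\ge\pi_{W_g}$.
- For $|z|\ge R+1$, we have $\pi_{W_g}(z)=|z|\le\pi_{V_t}(z)$.

Consequently,
$$D(W_g,V_t)=\frac3{80}\sup_{|z|\le3}\big(g(z)-(z-t)^2\big)_+.$$

*Setting (b): the returns.* Extend $s$ by constants outside $[0,1]$. The first bound in (11) remains true. Take a smooth $\chi$ with values in $[0,1]$, supported in $(-3,3)$ and equal to one on $[0,1]$. Put $g=\eta\chi\cdot(s-a)$, with $\eta\in(0,1]$ so small that $|g''|\le1/2$ for all $\theta\in[0,1]$.

Use Lemma 3 to stack the blocks $(V_0,V_1,W_g)$ and $(V_0,V_1,W_{-g})$, with the third coordinate independent of the first two in each block. Then apply Lemma 4. The resulting law $F_\theta$ is affine in $\theta$ and has a bounded density. Moreover, $\zeta(F_\theta)$ is a fixed positive multiple of $\min_{t\in[0,1]}\Lambda(t)$, where
$$\Lambda(t)=\sup_{|z|\le3}\big(|g(z)|-(z-t)^2\big)_+.$$
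If $a=s(z_0)$ with $z_0\in\mathcal C$, then $\Lambda(z_0)=0$ by (11).

For the lower bound, fix any $t$. Taking $z=t$ gives $\Lambda(t)\ge\eta|s(t)-a|$. Next put $r=\eta d(t)/4$. Since $s(t+r)-s(t-r)\ge\frac32rd(t)$, one of the points $z=t\pm r$ has $|s(z)-a|\ge\frac34rd(t)$. Therefore
$$\Lambda(t)\ge\tfrac34\eta rd(t)-r^2=\eta^2p(t)/4.$$
By (10),
$$\operatorname{dist}(\theta,E)\le|s(t)-a|+p(t)\le(\eta^{-1}+4\eta^{-2})\Lambda(t).$$
This proves (5). ∎

**Proof of Theorem 5.** Apply (4) with $r=24M/(c_0\sqrt T)$. By (5), for large $T$ every $\theta\in E$ lies within $r$ of some $\theta'$ with $\sqrt T\zeta(F_{\theta'})\ge M$. Parts 1 and 2 now follow from Theorem 1. The same fact, together with (3) and Markov's inequality, verifies Assumption 2 for $\sqrt T\zeta(\hat F_T)$. In setting (a) the argument also applies to $\xi$. Part 3 follows from Theorem 2. ∎

**Proof of Corollary 1.** Under any null, $S_T\ge0$ and $\mathbb ES_T\le C_0\sqrt{\log n}$. So Theorem 3 applies, and the bound on $c_T$ in its proof depends only on $n$ and $\alpha$. The convergence $\hat c_T-c_T\to0$ in probability persists under contiguous alternatives. The power statement then follows from (3). Finally, $|\hat c_T|\le\sum_{b<T}\gamma_b=O(\sqrt{\log T})$ for every sample, which gives consistency. ∎

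**Proof of Theorem 6.** *Membership for SSD.* With equally likely rows, $\kappa$ dominates $\lambda$ iff, for each $k$, the sum of the $k$ smallest returns is at least as large for $\kappa$ as for $\lambda$. These sums are concave in $\kappa$. They are linear in $\lambda$ on each polytope that fixes an ordering of the returns of $\lambda$. The dominated part of such a polytope is therefore convex. If spanning fails, some vertex of one of these polytopes is undominated. It has polynomial encoding length, and a linear program verifies that it is undominated. So the problem is in coNP.

*Membership for MSD.* Fix an ordering of zero and the $2T$ returns of $\lambda$ and $\kappa$. It suffices to check $\Delta$ at these numbers and as $z\downarrow0$, so dominance defines a polytope in $(\lambda,\kappa)$. In particular, deciding whether a given rational $\lambda$ is dominated is in NP.

The projections of these polytopes onto $\lambda$ have vertices of polynomial encoding length. They are thus described by inequalities that each have polynomial length (Schrijver (1986), Theorem 10.2). The undominated set is a union of relatively open cells cut out by these inequalities and those of $\mathbb S$. Each cell contains the barycenter of at most $n$ vertices of its closure, a point of polynomial length. So the problem is in $\Pi_2^p$.

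*Hardness for SSD.* Take a 3-CNF formula in $m$ variables. Introduce one asset for each literal $\ell$, with weight $a_\ell$, and one for each clause $j$, with weight $c_j$. Add a last asset with weight $w$, and let $\mathbb K=\{w=0\}$. For each literal, consider the three affine functions
$$a_\ell,\qquad1-a_\ell,\qquad f_\ell=2m(a_\ell-a_{\neg\ell})-1+\sum_{j\ni\ell}c_j.$$
For each function $f$ in this list, form a block in which $\lambda$ pays $\pm f(\lambda)$ with equal probabilities. Stack the blocks and rescale. By Lemma 3, $\sup_z\Delta$ equals $\max_f(|f(\kappa)|-|f(\lambda)|)_+$ times an inverse polynomial factor.

Suppose that the formula is unsatisfiable. Given $\lambda$, choose an assignment in which every false literal has $a_\ell\le a_{\neg\ell}$. Move the weight $w$ to a clause that this assignment falsifies. Only functions $f_\ell$ of false literals change. They increase and remain non-positive, so their absolute values do not increase. Hence $\mathbb K$ spans.

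Suppose instead that some assignment satisfies the formula. Let $\lambda$ put weight $1/(2m)$ on each true literal and $1/2$ on the last asset. Then $f_\ell(\lambda)=0$ for true literals. Let $\kappa\in\mathbb K$ satisfy $|f(\kappa)|\le|f(\lambda)|+\varepsilon$ for all $f$. Its literal weights are within $\varepsilon$ of those of $\lambda$, so $\sum_jc_j\ge1/2-2m\varepsilon$. Each true literal has $\sum_{j\ni\ell}c_j\le(4m+1)\varepsilon$. Every clause contains one of the $m$ true literals, so $\varepsilon\ge1/(14m^2)$.

*Hardness for MSD.* Deciding whether every assignment of the first $m$ of the $k$ variables of a 3-CNF formula extends to a satisfying assignment is $\Pi_2^p$-complete (Stockmeyer (1976), Wrathall (1976)).

Take a group of $k+1$ assets with portfolio $\kappa$, and write $v_j=k\kappa_j$ for $j\le k$. Take a second group of $m+1$ assets with portfolio $\lambda$, and write $x_i=m\lambda_i\in[0,m]$ for $i\le m$. With $v_{\neg j}=1-v_j$, consider the constraints
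$$|2v_j-1|\ge1,\qquad-v_j\ge-1,\qquad\sum_{\ell\in\text{clause}}v_\ell\ge1,$$
$$mv_i\ge x_i-\tfrac12,\qquad-v_i\ge-x_i-\tfrac12.$$
Add $3k$ to both sides of each linear constraint. Every constraint then reads $|f(\kappa)|\ge|\tilde f(\lambda)|$ with $f,\tilde f$ affine. Form a block for each constraint, with payoffs $\pm f(\kappa)$ and $\pm\tilde f(\lambda)$. Lemmas 3 and 4 give a return matrix of polynomial size. Up to an inverse polynomial factor, its $\zeta$ is the maximum over $\lambda$ of the minimum over $\kappa$ of the largest violation.

Suppose that every assignment extends. Given $x$, put $v_i=1$ if $x_i\ge1/2$ and $v_i=0$ otherwise, and extend to a satisfying assignment. All constraints hold, so $\zeta=0$.

Otherwise, take a Boolean $x$ with no satisfying extension. Suppose that some $v$ meets every constraint to within $\varepsilon=1/(8m)$. As $v\ge0$, the first two families put each $v_j$ within $\varepsilon$ of $0$ or $1$. The third family shows that the rounded vector satisfies every clause. The last two show that it extends $x$. This is a contradiction, so the violation always exceeds $\varepsilon$. ∎

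### Auxiliary Lemmata

**Lemma 1.** *Suppose that Assumption 1 holds. For $M\ge1$ and $\varepsilon>0$ there is $c>0$ such that, for every test, $T\ge64(M+1)^2$, $\theta\in E$ and $\alpha\in[0,1]$,*
$$\sup_{|h|\le M}|\beta_T(\theta+h/\sqrt T)-\alpha|\ge\varepsilon\quad\Longrightarrow\quad\mathcal A_T|\beta_T-\alpha|(\theta)\ge c.$$
*Also, $|\beta_T'|\le C\sqrt T$ on $[1/4,3/4]$ for $T\ge256$, with $C$ absolute.*

*Proof.* Expanding the product measure gives
$$\beta_T(\theta)=\sum_{k=0}^Tb_k\binom Tk\theta^k(1-\theta)^{T-k},\qquad0\le b_k\le1.$$
For complex $\omega=u+iv$ with $1/8\le u\le7/8$, it follows that
$$|\beta_T(\omega)|\le(|\omega|+|1-\omega|)^T\le\Big(1+\frac{v^2}{2u(1-u)}\Big)^T\le e^{5Tv^2}.$$
For $\theta\in[1/4,3/4]$, the functions $f(h)=\beta_T(\theta+h/\sqrt T)-\alpha$ are therefore holomorphic on $|h|<M+1$, with a bound that depends only on $M$. Cauchy's estimate with $M=1$ gives the derivative bound.

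For $\theta\in E$ we have $\mathcal A_T|\beta_T-\alpha|(\theta)=\int|f|\,d\mu$, where $\mu$ is a probability measure on $[-1,1]$. By Assumption 1, $\mu(I)\le A^2|I|^\nu$ for every interval $I\subseteq[-1,1]$.

Suppose that the implication fails for every $c$. Then there are such pairs $(f_j,\mu_j)$ with $\sup_{[-M,M]}|f_j|\ge\varepsilon$ and $\int|f_j|\,d\mu_j\to0$. Along a subsequence, $f_j\to f$ locally uniformly by Montel's theorem, and $\mu_j\to\mu$ weakly. The bound on intervals shows that $\mu$ has no atoms. Since $\int|f|\,d\mu=0$, the function $f$ has infinitely many zeros in $[-1,1]$. It vanishes identically, which contradicts $\sup_{[-M,M]}|f|\ge\varepsilon$. ∎

**Lemma 2.** *For i.i.d. observations and measurable $g$ with values in $[0,1]$, the average of $g(S_{b,j})$ over $j$ has variance at most $b/T$.*

*Proof.* Each block overlaps at most $2b-1$ blocks, and each covariance is at most $1/4$. For $b\le T/2$ the variance is thus at most $(2b-1)/(4(T-b+1))\le b/T$. For $b>T/2$ it is at most $1/4$. ∎

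**Lemma 3 (stacking).** *Let $X_i,X_i'$, $i=1,\dots,N$, have mean zero and values in $[-\rho,\rho]$. Let $I$ be an independent uniform index and put $o_i=(2i-N-1)\rho$. Then $o_I+X_I$ and $o_I+X_I'$ have mean zero and values in $[-N\rho,N\rho]$, and*
$$D(o_I+X_I,\,o_I+X_I')=\frac1N\max_iD(X_i,X_i').$$
*For a fair sign $\sigma$ and real $u,v$, we have $D(\sigma u,\sigma v)=(|u|-|v|)_+$.*

To stack vectors of asset returns, we add $o_I$ to every coordinate.

*Proof.* The difference of the two $\pi$ functions is $N^{-1}\sum_i(\pi_{X_i}-\pi_{X_i'})(z-o_i)$. The $i$th term vanishes outside $(o_i-\rho,o_i+\rho)$, and these intervals are disjoint. The last claim follows from $\pi_{\sigma u}(z)=\max\{|u|,|z|\}$. ∎

**Lemma 4 (passing to the full simplex).** *Let $V,W$ be mean-zero random vectors with coordinates in $[-\rho,\rho]$, and let $\sigma$ be an independent fair sign. Put*
$$Y=\frac12+\frac1{6\rho}(V+2\rho\sigma,\ W-2\rho\sigma),$$
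*with scalars added coordinatewise. Let $\mathbb L=\mathbb S$, and let $\mathbb K$ be the face of the first group of assets. Then, for MSD,*
$$\zeta=\frac1{24\rho}\max_\lambda\min_\kappa D(\lambda'W,\kappa'V),$$
*where $\kappa$ and $\lambda$ range over the simplices of the first and second groups.*

*Proof.* All portfolios have mean $1/2$ and returns in $[0,1]$. So $\sup_z\Delta$ is half of $D$ evaluated at the two portfolio returns. Let
$$X=\kappa'V+2\rho\sigma,\qquad X'=\lambda'W-2\rho\sigma.$$
Lemma 3 with $N=2$ gives $D(X',X)=D(\lambda'W,\kappa'V)/2$. This accounts for the factor $1/(24\rho)$. By the triangle inequality, it remains to show that every mixture $Z=(1-w)X+wX'$ has $D(Z,X)=0$ or $D(Z,X')=0$.

Let $w\le1/2$. If $\sigma=1$ then $Z\le X$, and if $\sigma=-1$ then $Z\le\rho$. Hence $(Z-z)_+\le(X-z)_+$ for $z\ge\rho$, and so $\pi_Z\le\pi_X$ there. The symmetric argument applies for $z\le-\rho$. On $[-\rho,\rho]$, the function $\pi_X$ is constant and $\pi_Z$ is convex, so the inequality holds there too. Thus $D(Z,X)=0$. For $w\ge1/2$, exchange $X$ and $X'$. ∎
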